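# Influence Functions Need More Width than Predictions: Sharp Thresholds for Regularized ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The influence function (IF) of a training point records how a network changes when it is retrained without that point. Zhang and Zhang (2022) proved that the neural tangent kernel (NTK) gives both the predictions and the IFs of a regularized two-layer ReLU network, under the same bound on the width. We show that the two tasks need polynomially different widths. We take $n$ random inputs in dimension proportional to $n$, any distribution of binary labels, width $n^\beta$, and a regularization parameter between $\mathrm{polylog}(n)$ and $\sqrt n$. For every $\beta>0$, every local minimizer predicts like the NTK. For IFs there are two thresholds: (1) if $\beta<1/3$, then for every training algorithm that reaches a local minimum, the actual IFs are asymptotically uncorrelated with both the NTK estimate and the Hessian-based estimate; (2) if $\beta>1$, both estimates are accurate for every such algorithm. Between the thresholds we construct one algorithm for which the estimates are accurate and one for which they fail, so both exponents are optimal.

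## 1 Introduction

Influence functions explain a prediction by the effect of deleting each training point (Koh and Liang 2017). They are usually estimated by implicit Hessian-vector products (IHVP), which often disagree with actual retraining (Basu et al. 2021). Zhang and Zhang (2022) studied this problem for two-layer ReLU networks with a penalty of strength $\lambda<\sqrt n$ on the distance to initialization. Their Theorem 1 shows that a wide network predicts like NTK ridge regression. Their Theorem 2 deduces the same statement for IFs, at the same width. Their analysis of IHVP then locates its failure in weak regularization.

These guarantees are additive. In dimension proportional to $n$, a typical IF has size $1/(\lambda\sqrt n)$, and their Theorem 2 reaches that accuracy only at widths above $n^{10}$. One might hope that a better proof would give accurate IFs as soon as the predictions are accurate, at least under strong regularization.

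We show that this is false, and we determine how far the width can be lowered. Our contributions are as follows.

- Any polynomial width suffices for the predictions to match the NTK. It also suffices for the NTK, the linearized network and IHVP to give the same IFs.
- Below width $n^{1/3}$, all three estimates are asymptotically uncorrelated with actual retraining. This holds for every optimizer that reaches a local minimum, and for limits of gradient flow, even when the initialization and the random seed are reused.
- Above width $n^{1/3}$, an explicit optimizer makes the estimates accurate. Above width $n$ every optimizer does, and this second exponent is also optimal.

## 2 Related Works

### 2.1 Accuracy of Influence Functions

Bae et al. (2022) separated experimentally several sources of the gap between IHVP and retraining. Schioppa et al. (2023) studied the divergence of perturbed training trajectories. Rubinstein and Hopkins (2025) gave error rates for convex problems. Tong et al. (2026) analyzed kernel-based attribution under smoothness and conditioning assumptions. Laurent and von Brecht (2018) showed that minima of ReLU losses are typically nondifferentiable. We know of no earlier width lower bound for IFs that holds for all optimizers while the predictions already follow the NTK.

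### 2.2 Finite-Width Theory of NTK

The NTK is due to Jacot et al. (2018), and the penalty we use was studied by Hu et al. (2020). Lee et al. (2020) and Calvo-Ordoñez et al. (2025) also proved kernel approximations for regularized training. Boix-Adserà and Littwin (2023) gave tight conditions for smooth models. Montanari and Zhong (2022) showed that the *linearized* network matches the NTK once it has somewhat more parameters than samples.

We borrow several ideas. Counting the gates that can change during training goes back to Du et al. (2019). Our lower bound adapts the fingerprinting method (Bun et al. 2014), and is guided by the $\sqrt n$ total influence of majority (O'Donnell 2014). Our optimizer combines a concave-convex splitting (Yuille and Rangarajan 2003) with rounding at shared random thresholds (Impagliazzo et al. 2022). Its analysis uses the leave-one-out technique (El Karoui et al. 2013).

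## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for Euclidean and spectral norms, $\odot$ for the entrywise product, and $e_i$ for a unit vector. The norm $\|\cdot\|_{L^2}$ is taken over a fresh test input. A superscript $\setminus i$ means training without point $i$. Constants $c,C$ may depend on the parameters $\beta,\psi$ below. The symbols $\tilde O,\tilde\Omega$ also hide absolute powers of $\log n$.

### 3.2 Network Model and Training Rules

The network and loss are those of Zhang and Zhang (2022):
$$f_{nn}(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad \mathcal L(W)=\frac12\sum_{j=1}^n(f_{nn}(x_j)-y_j)^2+\frac\lambda2\|W-W^0\|_F^2 .$$
Here $\sigma$ is the ReLU, $w_r^0\sim\mathcal N(0,\kappa^2I_d)$, and the $a_r$ are untrained uniform signs, all independent. Put $\rho_j=y_j-f_{nn}(x_j)$ and $\eta=1/(\lambda\sqrt m)$. Since $\mathcal L$ has kinks, we must say where training may end.

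**Definition 1.** Gates $s_{rj}\in\partial\sigma(w_r^\top x_j)$ are *admissible* if $s_{rj}\in\{0,1\}$ whenever $a_r\rho_j>0$. A point $W$ is *stationary* if, for some admissible gates,
$$w_r=w_r^0+\eta a_r\sum_j\rho_js_{rj}x_j\qquad\text{for all } r.\tag{1}$$
A *training rule* is a measurable map from an indexed dataset, the initialization and an independent seed to a stationary point for that dataset. Retraining applies the same rule, initialization and seed to the remaining points.

By gradient flow we mean an absolutely continuous curve that, at almost every time, follows the negative gradient computed with admissible gates. This includes the usual conventions $\sigma'(0)\in\{0,1\}$ and allows sliding along attracting kinks.

**Proposition 1.** *Every local minimizer of $\mathcal L$ and every limit of gradient flow is stationary.*

### 3.3 NTK and Influence Functions

Let $f_{ntk}$ be ridge regression with parameter $\lambda$ and kernel
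$$K^\infty(x,x')=\frac t4+\frac{t\arcsin t}{2\pi},\qquad t=x^\top x'.$$
Let $f_{lin}$ minimize $\mathcal L$ with the network replaced by its linearization at $W^0$. For each of the three predictors, the IF at a test point $(x,y)$ is
$$\mathcal I(i,x,y)=\tfrac12(f^{\setminus i}(x)-y)^2-\tfrac12(f(x)-y)^2 .$$
This defines $\mathcal I_{nn}$, $\mathcal I_{ntk}$ and $\mathcal I_{lin}$. The IHVP estimate, in the form derived by Zhang and Zhang, is
$$\hat{\mathcal I}_{nn}(i,x,y)=(f_{nn}(x)-y)(f_{nn}(x_i)-y_i)\,k_W(x)^\top(K_W+\lambda I)^{-1}e_i ,$$
where $K_W$ and $k_W$ are the tangent kernel at the trained weights, with any choice of subgradients.

We compare IFs through the inner product $\langle\mathcal I,\mathcal J\rangle=\frac1n\sum_i\mathbb E_{(x,y)}[\mathcal I\mathcal J]$, its norm, and the uncentered correlation $\operatorname{corr}(\mathcal I,\mathcal J)=\langle\mathcal I,\mathcal J\rangle/(\|\mathcal I\|\|\mathcal J\|)$. We write $\mathcal I\simeq\mathcal J$ if $\|\mathcal I-\mathcal J\|/\|\mathcal J\|\to0$ in probability.

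We assume the following throughout, as $n\to\infty$.

**(A1)** (Data) Training and test points are i.i.d. The input is uniform on the unit sphere of $\mathbb R^d$, the label $y\in\{\pm1\}$ has an arbitrary conditional law, and $n/d\to\psi\in[3,\infty)$.

**(A2)** (Width) $m=\lceil n^\beta\rceil$ for a fixed $\beta>0$.

**(A3)** (Scales) $(\log n)^{C_0}\le\lambda<\sqrt n$ for a large absolute constant $C_0$, and $1/\log n\le\lambda\kappa\to0$.

The condition $\lambda\kappa\to0$ makes the initial output, of order $\kappa$, negligible next to $f_{ntk}$, of order $1/\lambda$. We take $\kappa$ nearly as large as this allows.

## 4 Predictions and Estimated IFs at Small Width

We first show that narrow networks already agree with the NTK in every respect that can be checked without retraining. Define
$$\mathcal I_*(i,x,y)=\frac{y\,y_i\,x_i^\top x}{4\lambda},\qquad\text{so that}\qquad\|\mathcal I_*\|=\frac1{4\lambda\sqrt d}.$$

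**Theorem 1.** *For every $\beta>0$ and every training rule,*
$$\frac{\|f_{nn}-f_{ntk}\|_{L^2}}{\|f_{ntk}\|_{L^2}}\to0\ \text{ in probability},\qquad\text{and}\qquad \mathcal I_{ntk}\simeq\mathcal I_{lin}\simeq\hat{\mathcal I}_{nn}\simeq\mathcal I_* .$$

The proof uses only Equation (1). Few gates of each neuron can change, and changes in different neurons add up incoherently. Appendix A proves Proposition 1 and Theorem 1.

## 5 A Lower Bound for Every Training Rule

The three estimates agree with one another, but at small width all three are wrong.

**Theorem 2.** *Suppose $\beta<1/3$. For every training rule, with probability tending to one,*
$$\frac{\|\mathcal I_{nn}\|^2}{\|\mathcal I_{ntk}\|^2}\ \ge\ \tilde\Omega\Big(\min\Big\{\frac{\sqrt n}{m^{3/2}},\ \lambda^4\Big\}\Big)\to\infty .$$
*Moreover, $\operatorname{corr}(\mathcal I_{nn},\mathcal J)\to0$ in probability for each $\mathcal J\in\{\mathcal I_{ntk},\mathcal I_{lin},\hat{\mathcal I}_{nn}\}$.*

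The exponent comes from the following informal count. A gate with $a_r\rho_j>0$ belongs to a ridge of the loss, so it must end fully on or fully off. Each neuron has about $n/\sqrt m$ such gates that the initialization leaves undecided. Each is decided by a weighted vote of the other points, so one deletion flips it with probability about $n^{-1/2}$. A flip moves the neuron as far as the deletion itself does. There are thus $\sqrt{n/m}$ flips per neuron, and averaging over $m$ neurons leaves a squared noise-to-signal ratio of $\sqrt n/m^{3/2}$.

The difficulty is that a rule may choose among many local minima in order to avoid flips. We exclude this using the independence of $W^{\setminus i}$ from point $i$. The proof is in Appendix B.

**Remark.** At infinite width, the relative error of IHVP tends to zero under (A3). The failure in Theorem 2 is therefore different from the weak-regularization failure found by Zhang and Zhang. Nor is it sampling error in the finite-width kernel, since $\mathcal I_{lin}\simeq\mathcal I_{ntk}$.

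## 6 Sharpness of the Thresholds

The lower bound cannot be extended to any larger exponent.

**Theorem 3.** *Suppose $1/3<\beta\le1$. There is a training rule, always returning a local minimizer, for which $\mathcal I_{nn}\simeq\mathcal I_{ntk}$.*

The rule fixes the undecided ridge gates in advance, by comparing an explicit vote with a random threshold. One flip then cannot trigger others. The remaining problem is a contraction, and we prove that its fixed point is an exact local minimizer of $\mathcal L$.

A guarantee for all rules needs more width.

**Theorem 4.** *If $\beta>1$, then $\mathcal I_{nn}\simeq\mathcal I_{ntk}$ for every training rule. If $1/3<\beta\le1$, there is a rule, always returning a local minimizer, for which $\|\mathcal I_{nn}\|/\|\mathcal I_{ntk}\|\to\infty$ in probability.*

Both theorems are proved in Appendix C. The table summarizes when the NTK is accurate.

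| Width $n^\beta$ | Predictions | IFs |
|---|---|---|
| $0<\beta<1/3$ | every rule | no rule |
| $1/3<\beta\le1$ | every rule | some rules, not all |
| $\beta>1$ | every rule | every rule |

## 7 Conclusion

Under (A1)–(A3), the width exponent in the IF guarantee of Zhang and Zhang can be lowered to $1$ for all optimizers and to $1/3$ for the best one, and no further. The corresponding exponent for predictions is $0$. Three questions remain open: (1) the threshold of gradient flow itself, which we only place in $[1/3,1]$; (2) bounded $\lambda$ and polynomially smaller $\kappa$; (3) retraining that starts from the trained weights, which our lower bound does not cover.

## Appendix A: Proofs for Sections 3 and 4

**Proof of Proposition 1.** At a local minimizer, the directional derivative $\mathcal L'(W;V)$ is nonnegative for all $V$. For each pair with $a_r\rho_j>0$, replace the directional derivative of $\sigma$ by the linear function given by a subgradient in $\{0,1\}$. These terms have negative coefficients, so $\mathcal L'$ can only increase. The result is convex in $V$ and is minimized at $V=0$. Its optimality condition is (1).

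Along an absolutely continuous curve, $\frac{d}{dt}\sigma(h)=s\dot h$ almost everywhere for any $s\in\partial\sigma(h)$. Gradient flow therefore satisfies $\dot{\mathcal L}=-\|\dot W\|_F^2$, so $\dot W(t_k)\to0$ for some $t_k\to\infty$. Admissibility is a closed condition, so a subsequential limit of the gates gives (1). ∎

**Conventions.** "W.o.p." means with probability $1-n^{-\omega(1)}$. A sample with one point deleted is again i.i.d., so every w.o.p. statement also holds for all deleted samples at once. Vectors belonging to the sample without $i$ are padded with a zero in coordinate $i$. All integrands are polynomially bounded w.o.p., so w.o.p. bounds at a test point may be used inside $L^2$ norms. We choose $C_0$ so large that every $\tilde O(1/\lambda)$ below is $o(1)$.

Let $X$ have rows $x_j^\top$, let $Y=(y_j)$, and put $G=XX^\top$ and $H=G-I$. Let $P_S$ be the coordinate projection onto $S$, and let $f_0$ be the initial network. Write
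$$h_{rj}=w_r^\top x_j,\qquad h^0_{rj}=w_r^{0\top}x_j,\qquad s_r^0(x)=\mathbb 1[w_r^{0\top}x>0],\qquad \chi_r(x)=2s_r^0(x)-1 .$$
Abbreviate $s^0_{rj}=s_r^0(x_j)$ and $\chi_{rj}=\chi_r(x_j)$, and set $D_r=\operatorname{diag}(s^0_{rj})_j$ and $\Sigma_r=2D_r-I$. Finally, define
$$\Lambda=\log n,\qquad q=\max\{\eta/\kappa,\ 1/n\},\qquad A_r=\{j:|h^0_{rj}|\le\Lambda\eta\}.$$
Then $m^{-1/2}\le q\le n^{-c}$. If $\beta\le1$, then $n^{-1/2}\le q=\eta/\kappa=\tilde O(m^{-1/2})$.

We use three published inequalities.

- **(T1)** The singular values of a matrix whose columns are $k$ independent uniform unit vectors in $\mathbb R^d$ lie within $(C\sqrt k+t)/\sqrt d$ of $1$, with probability at least $1-2e^{-ct^2}$ (Vershynin 2012, Theorem 5.58).
- **(T2)** For independent positive semidefinite $n\times n$ matrices $M_r$ of norm at most $B$, and $t\ge6\|\mathbb E\sum M_r\|$, we have $\mathbb P(\|\sum M_r\|\ge t)\le n2^{-t/B}$ (Tropp 2012, Theorem 1.1).
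- **(T3)** If a centered Gaussian vector $g$ has correlation matrix $\Gamma\preceq pI$, then $\mathbb E\prod_k\phi_k(g_k)\le\prod_k(\mathbb E\phi_k(g_k)^p)^{1/p}$ for all $\phi_k\ge0$ (Chen et al. 2015, Theorem 1). In particular, $\sum_kc_k\operatorname{sgn}g_k$ is sub-Gaussian with variance proxy $\|\Gamma\|\|c\|^2$.

By (T1), a union bound and scalar concentration, w.o.p.
$$\|G\|\le C,\qquad \|P_SHP_S\|=\tilde O\big(\sqrt{|S|/n}\big)\ \text{ for all }S,\qquad \sum_kH_{jk}^2=\psi+o(1).\tag{2}$$
If $u$ is independent of a uniform unit vector $x$, then w.o.p.
$$|u^\top x|\le(\log n)^{2/3}\|u\|/\sqrt n .\tag{3}$$
Hence w.o.p. $\sqrt n|H_{jk}|$, $\|HY\|_\infty$ and $\|HD_rY\|_\infty$ are at most $\Lambda/10$. Also $\|w_r^0\|\asymp\kappa\sqrt d$, and $|f_0|=\tilde O(\kappa)$ at each training or test input. By Chernoff's bound, w.o.p. $|A_r|=\tilde O(qn)$, and each training or test input $x$ has $|w_r^{0\top}x|\le\Lambda\eta$ for only $\tilde O(qm)$ neurons.

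Call $W$ *tame* if $w_r=w_r^0+\eta a_rX^\top v_r$ with $\|v_r\|\le2\sqrt n$ for all $r$. For $b=(b_1,\dots,b_m)$ with $b_r\in\mathbb R^n$, define
$$\mathcal T[b](x)=\frac1m\sum_rs_r^0(x)\,x^\top X^\top b_r,\qquad\text{so that}\qquad\|\mathcal T[b]\|_{L^2}\le\frac C{\sqrt n}\max_r\|b_r\|.\tag{4}$$
By (3), a tame point moves each test preactivation by less than $\Lambda\eta$ w.o.p. Its output is then $\tilde O(1/\lambda)$, and only $\tilde O(qm)$ test gates change. For two tame networks $f,f'$, another use of (3) gives
$$\big\|\lambda(f-f')-\mathcal T[v-v']\big\|_{L^2}=\tilde O(q/\sqrt n)\max_r\|v_r-v_r'\| .\tag{5}$$

We begin with the linearized network. With $K_0=\frac1m\sum_rD_rGD_r$, its residual vector is $\bar\rho=\lambda(K_0+\lambda I)^{-1}(Y-f_0(X))$, and $\lambda(f_{lin}-f_0)=\mathcal T[(D_r\bar\rho)_r]$.

**Lemma 1.** *W.o.p., for all $i$ and $r$, the three quantities $\|\bar\rho-\bar\rho^{\setminus i}-y_ie_i\|$, $\|\bar\rho-Y\|_\infty$ and $\|GD_r(\bar\rho-Y)\|_\infty$ are $\tilde O(1/\lambda)$.*

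**Proof.** Since $\|K_0\|\le C$, we have $\|\lambda(K_0+\lambda I)^{-1}-I\|\le C/\lambda$. The same bound for the deleted sample gives $\|\bar\rho^{\setminus i}-Y^{\setminus i}\|=\tilde O(\sqrt n/\lambda)$. By (3), $|f_{lin}^{\setminus i}(x_i)|=\tilde O(1/\lambda)$.

Deleting $i$ is equivalent to replacing its label by $f_{lin}^{\setminus i}(x_i)$. Thus
$$\bar\rho-\bar\rho^{\setminus i}=\big(y_i-f_{lin}^{\setminus i}(x_i)\big)\,\lambda(K_0+\lambda I)^{-1}e_i .$$
This proves the first bound, and its $i$-th coordinate proves the second. Finally,
$$[GD_r(\bar\rho-Y)]_i=x_i^\top X^\top D_r(\bar\rho^{\setminus i}-Y^{\setminus i})+\tilde O(1/\lambda),$$
and (3) proves the third. ∎

The next two lemmas show that sparse perturbations of different neurons add up incoherently.

**Lemma 2.** *W.o.p., for all $b_r$ supported on $A_r$ with $\|b_r\|\le1$,*
$$\Big\|\frac1m\sum_r\chi_r(x)\,x^\top X^\top b_r\Big\|_{L^2}=\tilde O\Big(\frac{q+n^{-1/2}}{\sqrt n}\Big).$$

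**Proof.** By homogeneity we may replace $x$ by $g/\sqrt d$, with $g$ standard Gaussian. Let $u_r=w_r^0/\|w_r^0\|$. The Gram matrix $\Gamma$ of the $u_r$ has norm $O(1+m/n)$ by (T1), and its off-diagonal entries are $o(1)$.

Write $X^\top b_r=\alpha_ru_r+\delta_r$ with $\delta_r\perp u_r$. Then $\|\delta_r\|\le C$ and
$$|\alpha_r|\le\sqrt{|A_r|}\,\Lambda\eta/\|w_r^0\|=\tilde O(q^{3/2}),$$
so the triangle inequality handles the terms $\alpha_ru_r$. For $r\ne l$, Gaussian integration by parts gives
$$\mathbb E\big[\chi_r\chi_l(\delta_r^\top g)(\delta_l^\top g)\big]=\frac2\pi\arcsin(\Gamma_{rl})\,\delta_r^\top\delta_l+\frac{2(\delta_r^\top u_l)(\delta_l^\top u_r)}{\pi\sqrt{1-\Gamma_{rl}^2}} .$$
For $r=l$ only the first term is present. The matrix $\frac2\pi\arcsin\Gamma$ is a convex combination of entrywise powers of $\Gamma$, so its norm is at most $\|\Gamma\|$. Also $\sum_l(\delta_r^\top u_l)^2\le\|\Gamma\|\|\delta_r\|^2$. The sum over $r,l$ is therefore $O(m\|\Gamma\|)$. Dividing by $m^2d$ and using $m^{-1/2}\le q$ finishes the proof. ∎

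**Lemma 3.** *Let $n^{-2}\le p\le q$ and $S_r\subseteq A_r$. Suppose that, given the data, the pairs $(w_r^0,S_r)$ are independent and $\mathbb P(j\in S_r)=\tilde O(p)$. W.o.p. the following holds for all $b_r$ supported on $S_r$ with $\|b_r\|\le1$, and all diagonal $\tilde D_r$ with entries in $[0,1]$ that agree with $D_r$ outside $A_r$:*
$$\Big\|\frac1m\sum_rb_r\Big\|+\Big\|\frac1m\sum_r\tilde D_rGb_r\Big\|=\tilde O(\sqrt p+q),\qquad\|\mathcal T[b]\|_{L^2}=\tilde O\Big(\frac{\sqrt p+q+n^{-1/2}}{\sqrt n}\Big).$$

**Proof.** If each coordinate lies in the support of at most $k$ vectors $c_r$, then $\|\sum c_r\|^2\le k\sum\|c_r\|^2$. Each $j$ lies in $\tilde O(1+pm)$ of the sets $S_r$. This bounds the averages of $b_r$ and of $(\tilde D_r-D_r)b_r$. The vector $(\tilde D_r-D_r)Hb_r$ is supported on $A_r$ and has norm $\tilde O(\sqrt q)$ by (2), so its average has norm $\tilde O(q)$.

Since $D_r=(I+\Sigma_r)/2$, it remains to bound $\sum_r\Sigma_rGb_r$. Its squared norm is at most $m\|\sum_rM_r\|$, where $M_r=\Sigma_rGP_{S_r}G\Sigma_r$. Given the data, (T3) shows that for a fixed unit vector $u$,
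$$\mathbb E\,u^\top M_ru=\sum_j\mathbb E\Big[\mathbb 1[j\in S_r]\Big(\sum_kG_{jk}u_k\chi_{rk}\Big)^2\Big]=\tilde O(p)\sum_{j,k}G_{jk}^2u_k^2=\tilde O(p).$$
By (T2), $\|\sum_rM_r\|=\tilde O(1+pm)$ w.o.p. This proves the first claim. The second follows from $s_r^0(x)=(1+\chi_r(x))/2$ and Lemma 2. ∎

We can now describe all stationary points. Put $v_r=s_r\odot\rho$, so that (1) reads $w_r=w_r^0+\eta a_rX^\top v_r$.

**Lemma 4.** *W.o.p. every stationary point is tame and satisfies*
$$\|\rho-\bar\rho\|=\tilde O(q\sqrt n/\lambda),\qquad v_r=D_r\bar\rho+z_r+\xi_r,\qquad\|f_{nn}-f_{lin}\|_{L^2}=\tilde O(q/\lambda).$$
*Here $z_r$ is supported on $A_r$, $\|z_r\|_\infty\le2$ and $\|\xi_r\|=\tilde O(q\sqrt n)$. For each $r$, all but $\tilde O(qn)$ of the $h_{rj}$ have the same strict sign as $h^0_{rj}$.*

**Proof.** Let $\varepsilon=\rho-\bar\rho$ and $O_r=\{j\notin A_r:|[Gv_r]_j|>\Lambda\}$. Signs are unchanged outside $A_r\cup O_r$. Set $z_r=P_{A_r}[(s_r-s_r^0)\odot\bar\rho]$. Then $\|z_r\|=\tilde O(\sqrt{qn})$ and $\|\xi_r\|\le\|\varepsilon\|+2\sqrt{|O_r|}$.

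Lemma 1 gives $\|GD_r\bar\rho\|_\infty\le\Lambda/2$. Together with (2), this yields
$$\Lambda\sqrt{|O_r|}\le\|P_{O_r}Gv_r\|\le2\|P_{O_r}Hz_r\|+C\|\xi_r\|\le\tilde O\big(q\sqrt n+\sqrt{q|O_r|}\big)+C\|\varepsilon\|+C\sqrt{|O_r|}.$$
The terms containing $|O_r|$ can be absorbed on the left. So $\sqrt{|O_r|}$, $\|P_{O_r}Gv_r\|$ and $\|\xi_r\|$ are all at most $\tilde O(q\sqrt n)+C\|\varepsilon\|$.

Let $\bar D_r$ be the diagonal matrix of secant slopes of $\sigma$ between $h^0_{rj}$ and $h_{rj}$. Let $\tilde D_r$ equal $\bar D_r$ on $A_r$ and $D_r$ elsewhere. Subtracting the training outputs of the two networks gives
$$-\lambda\varepsilon=\frac1m\sum_r\Big[(\bar D_r-\tilde D_r)Gv_r+\tilde D_rG\xi_r+(\tilde D_r-D_r)GD_r\bar\rho+\tilde D_rGz_r\Big].$$
The first term is supported on $O_r$, so the first two terms were just bounded. The average of the third has entries $\tilde O(q)$. The average of the fourth has norm $\tilde O(q\sqrt n)$ by Lemma 3 with $S_r=A_r$ and $p=q$. Hence
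$$\lambda\|\varepsilon\|\le\tilde O(q\sqrt n)+C\|\varepsilon\|.$$
This proves every claim except the $L^2$ bound. For that, (5) shows that $\lambda(f_{nn}-f_{lin})$ is within $\tilde O(q)$ of $\mathcal T[z]+\mathcal T[\xi]$. These two terms have norm $\tilde O(q)$, by Lemma 3 and (4) respectively. ∎

We record two more facts. First, whenever both test outputs are $\tilde O(1/\lambda)$,
$$\mathcal I=(f-f^{\setminus i})\Big(y-\frac{f+f^{\setminus i}}2\Big)=(1+o(1))\,y\,(f-f^{\setminus i}).\tag{6}$$
Thus $\mathcal I\simeq\mathcal I_*$ follows from
$$\max_i\big\|\lambda(f-f^{\setminus i})-\tfrac14y_ix_i^\top x\big\|_{L^2}=o(n^{-1/2}).\tag{7}$$

Second, with probability tending to one,
$$\|X^\top Y\|^2\ge n/2.\tag{8}$$
Indeed, the vectors $y_jx_j$ are i.i.d. with second moment $I/d$, so their mean $\nu$ has $\|\nu\|^2\le1/d$. The left side of (8) has mean at least $n$ and variance $O(n^2/d+n^3\|\nu\|^2/d)=O(n)$.

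**Proof of Theorem 1.** The kernel $K^\infty$ is the expectation of the initial tangent kernel. So its Gram matrix has norm at most $C$, and $k^\infty(x)^\top b=\mathbb E_{W^0}\mathcal T[(D_rb)_r](x)$ obeys (4). Since $K^\infty=t/4+O(t^2)$, (3) also gives $|k^\infty(x)^\top b|=\tilde O(\|b\|/\sqrt n)$ w.o.p. for $b$ independent of $x$. The first two bounds of Lemma 1 therefore hold for the NTK residuals too, by the same proof.

*Predictions.* Up to $o(1)$ in $L^2$, the function $\lambda(f_{nn}-f_0)$ equals $\mathcal T[(D_rY)_r]$, and $\lambda f_{ntk}$ equals its expectation over $W^0$. The expected squared distance between these is $O(1/m)$. Also $\mathbb E\|\lambda f_0\|_{L^2}^2\le(\lambda\kappa)^2\to0$. Hence $\lambda\|f_{nn}-f_{ntk}\|_{L^2}\to0$ in probability. The odd part of $k^\infty(x)^\top Y$ is $x^\top X^\top Y/4$, so (8) gives $\lambda\|f_{ntk}\|_{L^2}\ge c$.

*Kernel IFs.* By Hoeffding's inequality, w.o.p.
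$$\frac1m\sum_rs_r^0(x)s^0_{ri}=\frac14+o(1).\tag{9}$$
Lemma 1, (4) and (9) give (7) for $f_{lin}$. The same argument, with $K^\infty=t/4+O(t^2)$ in place of (9), gives (7) for $f_{ntk}$.

*IHVP.* For any gates, $\|K_W\|\le C$ and $\|k_W^\top b\|_{L^2}\le C\|b\|/\sqrt n$. So $\lambda k_W(x)^\top(K_W+\lambda I)^{-1}e_i$ is within $o(n^{-1/2})$ of $[k_W(x)]_i$ in $L^2$. Let $\nu_i\le1$ be the fraction of gates at $x_i$ that have changed. By (9),
$$[k_W(x)]_i=x_i^\top x\,\big(\tfrac14+o(1)+O(\nu_i)\big).$$
Lemmas 1 and 4 give $\sum_i\nu_i=o(n)$ and $\|\rho-Y\|^2=o(n)$, hence also $\sum_i\rho_i^2\nu_i^2=o(n)$. The prefactor in $\hat{\mathcal I}_{nn}$ is $(1+o(1))y\rho_i$, so $\hat{\mathcal I}_{nn}\simeq\mathcal I_*$. ∎

## Appendix B: Proofs for Section 5

In this appendix $\beta\le1$. Call a pair $(r,j)$ *aligned* if $j\in A_r$ and $a_r=y_j$. Define the vote on this gate and its centered part by
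$$\gamma_{rj}=h^0_{rj}/\eta+a_r[HD_rY]_j+\tfrac12,\qquad L_{rj}=a_r[H\Sigma_rY]_j=a_r\sum_{i\ne j}H_{ij}y_i\chi_{ri}.$$
W.o.p. $|L_{rj}|\le\Lambda$. Every tame point satisfies the identity
$$h_{rj}/\eta=\gamma_{rj}-\tfrac12+a_rv_{rj}+a_r[H(v_r-D_rY)]_j .\tag{10}$$

The next lemma shows that a gate correlates with $L_{rj}$ even if it is chosen adversarially whenever $|\gamma_{rj}|\le0.51$. Put
$$Z_{rj}=\mathbb 1[(r,j)\text{ aligned},\ |L_{rj}|\le\Lambda]\;L_{rj}\Big(\mathbb 1[\gamma_{rj}>0.51\operatorname{sgn}L_{rj}]-s^0_{rj}\Big).$$

**Lemma 5.** *Condition on data satisfying (2) and $\|HY\|_\infty\le\Lambda/10$. Then $\mathbb EZ_{rj}\ge cq$. Moreover, uniformly over intervals $J\subset[-1,1]$ of length $1/4$,*
$$\mathbb P\big((r,j)\text{ aligned},\ \gamma_{rj}\in J\big)=(1+o(1))\frac q{8\sqrt{2\pi}} .$$

**Proof.** Condition also on $a_r=y_j$, which has probability $1/2$. Write $w_r^0/\kappa=w+qu\,x_j$ with $w\perp x_j$. Then $u=h^0_{rj}/\eta$ is independent of $w$, and its density on $[-\Lambda,\Lambda]$ is $(1+\tilde O(q^2))\,q/\sqrt{2\pi}$.

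Regard $L_{rj}=L(u)$ as a function of $u$, and put $L_0=L(0)$. We have $\gamma_{rj}=u+L(u)/2+b$, where $b=(y_j[HY]_j+1)/2$ is deterministic and $|b|\le\Lambda/10$. For $|u|\le\Lambda$,
$$|L(u)-L_0|\le\zeta:=2\sum_{k\ne j}|H_{jk}|\,\mathbb 1\big[|w^\top x_k|\le q\Lambda|H_{jk}|\big],\qquad\mathbb E\zeta=\tilde O(q).$$

The correlation matrix $\Gamma$ of $(w^\top x_k)_{k\ne j}$ has norm $O(1)$ and off-diagonal entries $\tilde O(n^{-1/2})$. So $L_0$ is symmetric, and it is sub-Gaussian by (T3). Expanding the arcsine gives
$$\tfrac2\pi\arcsin\Gamma=\tfrac2\pi\Gamma+(1-\tfrac2\pi)I+E,$$
where $E$ has entries $\tilde O(n^{-3/2})$ and hence norm $o(1)$. Since $\psi\ge3$,
$$\varsigma^2:=\mathbb EL_0^2\ge(1-2/\pi-o(1))\,\psi>1.08 .$$

The event $\{\zeta\le\sqrt q,\ |L_0|\le\Lambda/10\}$ has probability $1-\tilde O(\sqrt q)$. On this event,
$$\int_{-\Lambda}^\Lambda Z_{rj}\,du=L_0(L_0/2+b)-0.51|L_0|+\tilde O(\sqrt q).$$
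To see this, note that both sides are $\tilde O(\sqrt q)$ if $|L_0|\le\sqrt q$. Otherwise $L(u)$ has constant sign, and the indicator switches within $\sqrt q$ of $u=0.51\operatorname{sgn}L_0-L_0/2-b$.

Off the event the integral is $O(\Lambda^2)$. Its expectation is therefore at least
$$\varsigma^2/2-0.51\varsigma-o(1)>0.005,$$
which proves the first claim. On the same event, the set of $u\in[-\Lambda,\Lambda]$ with $\gamma_{rj}\in J$ has length $1/4+O(\sqrt q)$. This proves the second. ∎

We also need that every movement of the weights is visible on test points.

**Lemma 6.** *W.o.p. any two tame points satisfy $\|f-f'\|_{L^2}^2\ge c\|W-W'\|_F^2/(md)$.*

**Proof.** Replace $x$ by $g/\sqrt d$ and project onto Hermite polynomials of degree six. The sixth Hermite coefficient of $\sigma$ is nonzero. After rescaling by an absolute constant, the projections of $\sigma(w^\top g)$ and $\sigma(w'^\top g)$ have inner product
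$$\Phi(w,w')=\|w\|\|w'\|\cos^6\angle(w,w').$$
Let $Q_r$ be the rescaled projection of $\sigma(w_r^\top g)-\sigma(w_r'^\top g)$. Tame weights lie within $O(q)\|w_r^0\|$ of $w_r^0$. So $\cos\angle(w_r,w_r')\ge0$, which gives $\mathbb EQ_r^2\ge\|w_r-w_r'\|^2$.

For $r\ne l$, points of the segments $[w_r,w_r']$ and $[w_l,w_l']$ have cosine $\tilde O(q)$. The mixed derivative $\nabla_w\nabla_{w'}\Phi$ has norm $O(\cos^4)$. Integrating over both segments gives
$$|\mathbb EQ_rQ_l|=\tilde O(q^4)\,\|w_r-w_r'\|\,\|w_l-w_l'\|.$$
Since $mq^4=\tilde O(1/m)$, the diagonal terms dominate $\mathbb E(\sum_ra_rQ_r)^2$. ∎

**Proof of Theorem 2.** Let $R$ be the piecewise linear function that is $0$ below $1/2$ and $1$ above $3/4$. Define
$$\Psi_{rj}=\mathbb 1[(r,j)\text{ aligned}]\;R(y_j\rho_j)\,(s_{rj}-s^0_{rj}),$$
and define $\Psi^{\setminus i}$ in the same way from the retrained network. In each run the gates are chosen as a measurable function of that run's own inputs.

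*Step 1: the trained gates correlate with the sample.* Call an aligned pair *good* if both $|\rho_j-y_j|$ and $|[H(v_r-D_rY)]_j|$ are below $0.005$. Lemma 4 and (2) give
$$\|\rho-\bar\rho\|+\|P_{A_r}H(z_r+\xi_r)\|=\tilde O(q\sqrt n).$$
With Lemma 1, this shows that each neuron has only $\tilde O(q^2n)$ aligned pairs that are not good.

For a good pair, $R(y_j\rho_j)=1$, and (10) gives $|h_{rj}/\eta-\gamma_{rj}|<0.51$. Checking the two signs of $L_{rj}$ gives $L_{rj}\Psi_{rj}\ge Z_{rj}$.

Given the data, the sums $\sum_jZ_{rj}$ are independent over $r$. They have mean at least $cqn$ by Lemma 5, and they are bounded by $\Lambda|A_r|$, so their second moments are $\tilde O(q^2n^2)$. By Chebyshev's inequality, with probability tending to one,
$$\sum_{r,j}L_{rj}\Psi_{rj}\ge\sum_{r,j}Z_{rj}-\tilde O(mq^2n)\ge c\,mqn.\tag{11}$$

*Step 2: the retrained gates do not correlate with the deleted point.* Put
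$$N_i=y_i\sum_r\chi_r(x_i)\,x_i^\top X^\top\big(a_r\Psi_r^{\setminus i}\big).$$
The vectors $X^\top\Psi_r^{\setminus i}$ and $w_r^0$ are independent of $x_i$, and $\|\Psi_r^{\setminus i}\|=\tilde O(\sqrt{qn})$. Apply Lemma 2 to the deleted sample, with $x_i$ as the test point. This gives $\mathbb E|N_i|=\tilde O(mq^{3/2})$, so $\sum_i|N_i|=o(mqn)$ in probability. Now
$$\sum_{r,j}L_{rj}\Psi_{rj}-\sum_iN_i=\sum_i\sum_r\sum_{j\ne i}a_ry_i\chi_{ri}H_{ij}\big(\Psi_{rj}-\Psi^{\setminus i}_{rj}\big).$$
Since $|H_{ij}|=\tilde O(n^{-1/2})$, (11) implies
$$\frac1{nm}\sum_i\sum_r\sum_{j\ne i}\big|\Psi_{rj}-\Psi_{rj}^{\setminus i}\big|=\tilde\Omega(q\sqrt n).\tag{12}$$

*Step 3: changes of Boolean gates move the weights.* Fix $i$, mark the retrained quantities by primes, and set $V_i=\lambda\|W-W'\|_F$. Then
$$V_i^2=\frac1m\sum_r\|X^\top(v_r-v_r')\|^2,\qquad\Big(\sum_{j\ne i}(\rho_j-\rho'_j)^2\Big)^{1/2}\le\|X\|\,\|W-W'\|_F\le\frac{CV_i}\lambda .$$
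Write $R_j=R(y_j\rho_j)$. For an aligned pair with $j\ne i$,
$$|\Psi_{rj}-\Psi'_{rj}|\le|R_j-R_j'|+\min(R_j,R_j')\,|s_{rj}-s'_{rj}|\le|R_j-R'_j|+4\rho_j'^2(s_{rj}-s'_{rj})^2 .$$
The second inequality is where admissibility is used. If the minimum is positive, then $a_r\rho_j$ and $a_r\rho_j'$ both exceed $1/2$, so both gates lie in $\{0,1\}$.

By Lemmas 1 and 4, $R_j\ne R_j'$ for only $\tilde O(q^2n/\lambda^2)$ indices $j\ne i$. By Cauchy–Schwarz, $\sum_{j\ne i}|R_j-R_j'|=\tilde O(q\sqrt n\,V_i/\lambda^2)$. Each $j$ belongs to $\tilde O(qm)$ aligned pairs.

The vector $\rho'\odot(s_r-s_r')=(v_r-v_r')-s_r\odot(\rho-\rho')$ has $\tilde O(qn)$ nonzero entries by Lemma 4. So (2) gives
$$\|\rho'\odot(s_r-s_r')\|\le2\|X^\top(v_r-v_r')\|+C(|\rho_i|+V_i/\lambda).$$
Put $V^2=\frac1n\sum_iV_i^2$. Substituting these bounds into (12), and using $\|\rho\|^2\le2n$, we get
$$\tilde\Omega(q\sqrt n)\le C(V^2+1)+\tilde O(q^2\sqrt n\,V/\lambda^2).$$
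As $q\sqrt n$ is polynomially large, $V^2=\tilde\Omega(\min\{q\sqrt n,\ \lambda^4/q^2\})$. Lemma 6 and (6) give $\|\mathcal I_{nn}\|^2\ge c(V^2/m)\|\mathcal I_*\|^2$. With Theorem 1, this is the first claim.

*Step 4: correlation.* Let $\ell=\mathbb E_x[xf_{nn}(x)]$, and define $\ell^{\setminus i}$ likewise. Both have norm $\tilde O(1/(\lambda\sqrt n))$. By (6),
$$\langle\mathcal I_{nn},\mathcal I_*\rangle=\frac1{4\lambda n}\Big(Y^\top X\ell-\sum_iy_ix_i^\top\ell^{\setminus i}\Big)+o(1)\|\mathcal I_{nn}\|\|\mathcal I_*\| .$$
By (2) and (3), the first term is $\tilde O(1/(\lambda^2n))=\tilde O(\|\mathcal I_*\|^2)$. The first claim now gives $\operatorname{corr}(\mathcal I_{nn},\mathcal I_*)\to0$. Theorem 1 transfers this to the three estimates. ∎

## Appendix C: Proofs for Section 6

**The rule.** Let $1/3<\beta\le1$. The seed consists of independent thresholds $U_{rj}$, uniform on a fixed subinterval of $[-\frac14,\frac14]$ of length $\frac14$. Prescribe the gates
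$$s_{rj}=\mathbb 1[\gamma_{rj}>U_{rj}]\ \text{ for aligned pairs},\qquad s_{rj}=s^0_{rj}\ \text{ for }j\notin A_r .$$
Call the remaining pairs, which have $j\in A_r$ and $a_r=-y_j$, *free*. For $\rho$ in the box $\mathcal B=\{\rho:0\le y_j\rho_j\le2\}$, let $w_r(\rho)$ minimize the strongly convex function
$$\tfrac12\|w-w_r^0\|^2-\eta a_r\sum_{j\text{ not free}}\rho_js_{rj}\,w^\top x_j+\eta\sum_{j\text{ free}}|\rho_j|\,\sigma(w^\top x_j).$$
Then $w_r=w_r^0+\eta a_rX^\top v_r$ with $v_r=s_r\odot\rho$, where $s_{rj}\in\partial\sigma(h_{rj})$ on free pairs. In particular $W(\rho)$ is tame.

Let $\tilde F(W)$ be the vector of training outputs, with $\sigma(h_{rj})$ replaced by $s^0_{rj}h_{rj}$ for $j\notin A_r$. It is $\|X\|$-Lipschitz. Monotonicity of $\partial\sigma$ gives $\|w_r(\rho)-w_r(\rho')\|\le\eta\|X\|\|\rho-\rho'\|$. Hence the map
$$\rho\mapsto\operatorname{Proj}_{\mathcal B}\big(Y-\tilde F(W(\rho))\big)$$
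is $\|G\|/\lambda$-Lipschitz. If $\|G\|<\lambda$ and the weights at the unique fixed point locally minimize $\mathcal L$, the rule returns them. Otherwise it returns a global minimizer.

To compare two such fixed points, the second marked by primes, write
$$v_r-v_r'=s_r\odot(\rho-\rho')+\phi_r+\pi_r ,$$
where $\phi_r$ and $\pi_r$ are the restrictions of $\rho'\odot(s_r-s_r')$ to aligned and free pairs respectively. On a free pair,
$$\pi_{rj}\,[G(v_r-v_r')]_j=-|\rho_j'|\,(s_{rj}-s_{rj}')(h_{rj}-h'_{rj})/\eta\le0 .$$
Sum this over $j$ and apply (2), noting that $\phi_r$ and $\pi_r$ have disjoint supports in $A_r$. We obtain
$$\|\pi_r\|\le C\|\rho-\rho'\|+\tilde O(\sqrt q)\,\|\phi_r\| .\tag{13}$$
Put $\theta=\sqrt q+q^{3/2}n^{1/4}$. It is polynomially small because $\beta>1/3$.

**Lemma 7.** *Let primes denote the fixed point without point $i$, and put $\delta=\rho-\rho'-\rho_ie_i$. W.o.p., for all $i$ and $r$,*
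$$\|\delta\|\le C/\lambda,\qquad\|\phi_r\|_1=\tilde O(q\sqrt n),\qquad q\|\phi_r\|+\sqrt q\,\|\pi_r\|=\tilde O(\theta),\qquad\|\mathcal T[\phi+\pi]\|_{L^2}=\tilde O(\theta/\sqrt n).$$

**Proof.** Deletion changes each $\gamma_{rj}$ with $j\ne i$ by at most $|H_{ij}|$. So $\phi_r$ is supported on
$$S_r=\{j:(r,j)\text{ aligned},\ |\gamma_{rj}-U_{rj}|\le\Lambda/\sqrt n\}.$$
Since the thresholds are independent, $|S_r|=\tilde O(q\sqrt n)$ w.o.p. The entries of $\phi_r$ are at most $2$ in absolute value, which gives both bounds on $\phi_r$. The sets $S_r$ satisfy Lemma 3 with $p=q/\sqrt n\le q^2$.

Let $\tilde D_r$ contain the secant slopes of the modified activations between $W'$ and $W$. Projection onto $\mathcal B$ is coordinatewise and nonexpansive. Lemma 3 and (13) therefore give
$$\begin{aligned}\lambda\|\delta\|\le\Big\|\frac1m\sum_r\tilde D_rG(v_r-v_r')\Big\|&\le C\|\rho-\rho'\|+\tilde O(q)\max_r\|\phi_r\|+\tilde O(\sqrt q)\max_r\|\pi_r\|\\&\le C(2+\|\delta\|)+\tilde O(\theta).\end{aligned}$$
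Thus $\|\delta\|\le C/\lambda$. The remaining bounds follow from (13) and Lemma 3. ∎

**Lemma 8.** *W.o.p. the fixed point is a local minimizer of $\mathcal L$, its residual vector is $\rho$, and $\|\rho-Y\|_\infty=o(1)$.*

**Proof.** Fix $i$ and use the notation of Lemma 7. Since $H_{ii}=0$,
$$[H(v_r-D_rY)]_i=x_i^\top X^\top(v_r'-D_rY^{\setminus i})+[H(s_r\odot\delta+\phi_r+\pi_r)]_i .$$
We have $\|\rho'-Y^{\setminus i}\|\le\|\tilde F(W')\|=\tilde O(\sqrt n/\lambda)$. Hence $\|v_r'-D_rY^{\setminus i}\|=\tilde O(\sqrt n/\lambda+\sqrt{qn})$, and the first term is $o(1)$ by (3). By Lemma 7, the second term is at most
$$C\|\delta\|+\tilde O(n^{-1/2})\|\phi_r\|_1+\tilde O(\sqrt q)\|\pi_r\|=o(1).$$
So (10) becomes, uniformly in $r$ and $i$,
$$h_{ri}/\eta=\gamma_{ri}-\tfrac12+a_r\rho_is_{ri}+o(1).\tag{14}$$

In particular $|h_{ri}-h^0_{ri}|<\Lambda\eta$. The gates prescribed outside $A_r$ are therefore correct, and $\tilde F$ is the true output. This output is $\tilde O(1/\lambda)$ in every coordinate. So the projection is inactive, $\rho$ is the true residual, and $\rho_i=y_i+o(1)$.

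For an aligned pair, (14) gives $h_{ri}/\eta\ge\frac14-o(1)$ if $s_{ri}=1$, and $h_{ri}/\eta\le-\frac14+o(1)$ if $s_{ri}=0$. All prescribed gates are thus correct, and $W$ is stationary.

Only free pairs can lie on kinks. So each $1-y_jf_{nn}(x_j)$ is positive and convex near $W$. Hence $\mathcal L$ is convex near $W$, and $W$ is a local minimizer. ∎

**Proof of Theorem 3.** By Lemma 8, w.o.p. the rule returns the fixed point for the full sample and for every deleted sample. We have
$$v_r-v_r'=\rho_is_{ri}e_i+s_r\odot\delta+\phi_r+\pi_r .$$
By (4), (5) and Lemma 7, up to an $L^2$ error of $\tilde O((\theta+1/\lambda)/\sqrt n)$,
$$\lambda(f_{nn}-f_{nn}^{\setminus i})(x)=\rho_i\,x_i^\top x\cdot\frac1m\sum_rs_r^0(x)s_{ri}.$$
Here $\rho_i=y_i+o(1)$, and $s_{ri}=s_{ri}^0$ for all but $\tilde O(qm)$ neurons. Equation (9) now gives (7), and Theorem 1 completes the proof. ∎

**Proof of Theorem 4.** If $\beta>1$, then $\tilde O(q)=o(n^{-1/2})$. Apply Lemma 4 to the full sample and to each deleted sample. It transfers (7) from $f_{lin}$ to $f_{nn}$, which proves the first claim.

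Now let $1/3<\beta\le1$. Draw $U_{rj}$ uniformly from $[-\frac14,0]$. Use the rule above with thresholds $U_{rj}$ on datasets of even size, and with thresholds $U_{rj}+\frac14$ on datasets of odd size. Let $f$ and $f'$ be the outputs of these two versions on the full sample. Each version satisfies (7), so in $L^2$,
$$f_{nn}-f_{nn}^{\setminus i}=\pm(f-f')+O\big(1/(\lambda\sqrt n)\big).$$

We compare the two full-sample fixed points. Lemma 4 gives $\|\rho-\rho'\|=o(q\sqrt n)$. Since $\|\phi_r\|=\tilde O(\sqrt{qn})$, (13) gives $\|\pi_r\|=\tilde O(q\sqrt n)$. Lemma 3 then gives $\|\frac1m\sum_r\pi_r\|=o(q\sqrt n)$. On the other hand,
$$\phi_{rj}=\rho_j'\,\mathbb 1\big[(r,j)\text{ aligned},\ U_{rj}<\gamma_{rj}\le U_{rj}+\tfrac14\big].$$
Lemmas 5 and 8 and Chernoff's bound show that $\frac1m\sum_r\phi_{rj}=(1+o(1))\,y_jq/(8\sqrt{2\pi})$, uniformly in $j$.

The odd part of $f-f'$ is exactly $\frac1{2\lambda m}x^\top X^\top\sum_r(v_r-v_r')$. By (8) and the three estimates above, its $L^2$ norm is at least $cq/\lambda$. With (6), this gives
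$$\frac{\|\mathcal I_{nn}\|}{\|\mathcal I_*\|}\ge c\,q\sqrt n-C\ge\frac c{\lambda\kappa}-C\to\infty .$$
Theorem 1 replaces $\mathcal I_*$ by $\mathcal I_{ntk}$. ∎
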